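# Stability of Barrier-Based Optimal Policies with Time-Varying Constraints: A Sharp Plant-Independent Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning and predictive control often add barrier functions to a quadratic cost and recompute the policy when the constraints change. Each policy may be optimal and stabilizing while their succession is unstable. This paper determines how strong the barriers can be, relative to the quadratic cost, before this happens. For linear plants with $n$ states and barriers imposed over $L$ predicted steps, the threshold is of exact order

$$
\frac{1}{\sqrt{n\,\min\{n,\ \ln(1+L/n)\}}}.
$$

It does not depend on the plant matrices, the weights, the number of inputs, or the rate at which the constraints change. Below the threshold, all the policies share a quadratic Lyapunov function. The matching counterexamples use one input and slab constraints. For $L=\infty$, periodically imposing and removing a single slab of relative strength $(4\pi+o(1))/n$ can destabilize the system. Local versions hold for nonlinear plants and unrelaxed logarithmic barriers.

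**Index Terms:** Safe reinforcement learning, time-varying constraints, barrier functions, switched systems, stability margin.

## I. Introduction

Barrier functions are a standard way to bring state and control constraints into reinforcement learning (RL) and model predictive control (MPC) [1]–[3]. Zhang et al. [1] treat time-varying constraints by adding recentered barriers, with weight $\mu$, to a quadratic cost. Their stability result concerns the policy that is optimal for the whole constraint schedule. Their learning analysis divides the schedule into time-invariant segments, on each of which the policy converges again. They also advise choosing $\mu$ below the entries of the quadratic weights.

This suggests a question. Suppose learning is exact and instantaneous, but the controller knows only the present constraints or an unreliable forecast. *How small must the barrier be for the closed loop to remain stable, and is there a rule that works for every plant?*

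Earlier work on changing objectives falls into three groups. (i) The first limits the rate of change, through average dwell time [4] or slowly moving policies [5]. (ii) The second modifies the controller, through special realizations [6] or explicit decrease conditions [7], [8]. (iii) The third uses perturbation bounds. The closest result is that of Lin et al. [9, Thm. 4.2], which tolerates sufficiently small errors in predicted costs and also covers time-varying plants. Its tolerance depends on controllability and decay constants. Riccati perturbation bounds [10], [11] likewise depend on the plant, and the recent dimension-free estimates of [12] concern finite-horizon trajectories of norm-bounded plants. These results do not give a positive stability margin valid for all plants of a given order.

The contributions of this paper are the following.

(i) Such a margin exists and is explicit. It allows nonquadratic and nonconvex barrier terms that change arbitrarily, and it comes with a cost bound.

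(ii) The margin is optimal up to an absolute constant, simultaneously in the order and the horizon.

(iii) For an infinite horizon, the order $1/n$ cannot be improved even when only two time-invariant constraints alternate with a prescribed dwell time.

Several ingredients are classical. The bound $2n+1$ on an impulse response goes back to [13], [14]. Norms built from decreasing weights, and their convolution property, come from Beurling [15]. The Lyapunov function is an available storage [16]. The counterexamples use inverse optimality [17], and one exploits the sensitivity of the phase of a spectral factor [18].

Section II formulates the problem, and Section III derives one bound satisfied by all the policies. Section IV states the main results, Section V gives examples, and Section VI concludes. The main proofs are in the Appendix.

**Notation:** The Euclidean norm is $|\cdot|$, and $|x|_Q^2=x^\top Qx$. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm of a sequence or the norm of an operator, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal W$ be the set of nonnegative nonincreasing sequences $(w_j)_{j\ge0}$ with sum one. Put

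$$
\|y\|_w^2=\sum_{j\ge0}w_j|y_j|^2,\qquad [y]=\sup_{w\in\mathcal W}\|y\|_w .
$$

Thus $\|y\|_w\le[y]\le\sup_j|y_j|\le\|y\|$.

## II. Problem Formulation

### A. System Model and Constraints

Except in Section IV-C, the plant is

$$
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}
$$

with $(A,B)$ stabilizable. Given $Q,R\succ0$, set $z=(Q^{1/2}x,R^{1/2}u)$. The quadratic stage cost is then $|z|^2$.

At time $k$, the controller holds a forecast of the constraints at time $k+j$. Let $\phi_{j|k}(z)$ be $\mu$ times the sum of their recentered barriers. No relation between different forecasts is assumed. A forecast is *frozen* if $\phi_{j|k}$ does not depend on $j$.

### B. Barrier Strength

**Definition 1 (Strength).** A barrier term $\phi$ has strength at most $\varepsilon$ if it is $C^1$, $\phi(0)=0$, and

$$
|\nabla\phi(z)|\le2\varepsilon|z|\quad\text{for all }z. \tag{2}
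$$

For example, suppose relaxed barriers vanish with their gradients at the origin and have Hessians of norm at most $H$. Then (2) holds with

$$
\varepsilon=\frac{\mu H}{2\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}}.
$$

A *slab term* is a function $(a^\top x)^2$. It is the quadratic part of

$$
-\mu\ln\big(1-(a^\top x)^2/\mu\big), \tag{3}
$$

which is $\mu$ times the recentered logarithmic barrier of the slab $|a^\top x|\le\sqrt\mu$.

### C. Control Objective

Fix $L\in\{1,2,\dots,\infty\}$. At time $k$, the *replanning policy* minimizes

$$
\sum_{j\ge0}|z_j|^2+\sum_{0\le j<L}\phi_{j|k}(z_j) \tag{4}
$$

over trajectories starting from $x_k$. It applies the first input of any minimizer.

For $\varepsilon<1$, each stage cost is continuous and at least $(1-\varepsilon)|z_j|^2$. A minimizer therefore exists, by a diagonal argument and Fatou's lemma. The same holds for slab terms of any strength.

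Frozen forecasts with $L=\infty$ describe exact, undiscounted relearning on each constraint segment. Finite $L$ gives barrier MPC with the linear quadratic regulator (LQR) terminal cost. Dependence on $j$ arises from previews and from constraint tightening along the horizon, as in [1, Sec. IV-B].

**Definition 2 (Margin).** The margin $\varepsilon^*(n,L)$ is the supremum of those $\varepsilon\in[0,1)$ for which the replanning policy gives $x_k\to0$ for every plant (1) of order $n$, all $Q,R\succ0$, all initial states, and all forecasts of strength at most $\varepsilon$.

Throughout, let

$$
\beta=\beta(n,L)=\sqrt{(2n+1)\min\{2n+1,\ \ln(1+L/n)\}}\ \ge1. \tag{5}
$$

## III. A Common Bound for Barrier-Based Policies

### A. Lossless Coordinates

Let $P\succ0$ be the stabilizing Riccati solution without barriers, and let $u=Fx$ be the LQR feedback. Define

$$
\xi=P^{1/2}x,\qquad v=(R+B^\top PB)^{1/2}(u-Fx).
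$$

The variable $v$ is called the *normalized input*. Completing the square gives

$$
|\xi^+|^2+|z|^2=|\xi|^2+|v|^2. \tag{6}
$$

Write $\xi^+=\bar A\xi+\bar Bv$ and $z=\bar C\xi+\bar Dv$. The matrix $\bar A$ is Schur stable, and (6) says that $(\xi,v)\mapsto(\xi^+,z)$ is an isometry. Hence

$$
\bar A^\top\bar A+\bar C^\top\bar C=I,\qquad \bar A\bar A^\top+\bar B\bar B^\top\preceq I. \tag{7}
$$

A trajectory has finite cost exactly when $v\in\ell^2$. Its output is $z=\mathcal O\xi+Gv$, where $(\mathcal O\xi)_j=\bar C\bar A^j\xi$ and $G$ is causal convolution with $G_0=\bar D$, $G_j=\bar C\bar A^{j-1}\bar B$. Summing (6) yields

$$
\|z\|^2=|\xi|^2+\|v\|^2,\qquad G^*G=I,\qquad G^*\mathcal O=0. \tag{8}
$$

By (2), the cost (4) may be differentiated term by term. Every minimizer thus satisfies

$$
z=\mathcal O\xi+Gv,\qquad v=-G^*\delta,\qquad |\delta_j|\le\varepsilon|z_j|, \tag{9}
$$

where $\delta_j=\frac12\nabla\phi_{j|k}(z_j)$ for $j<L$ and $\delta_j=0$ otherwise.

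### B. Weighted Estimates

**Lemma 1 (Impulse response).** There is $w^1\in\mathcal W$ such that, for every $\delta\in\ell^2$,

$$
\Big|\sum_{j<L}G_j^\top\delta_j\Big|\le\beta\|\delta\|_{w^1}.
$$

**Proof.** Put $c_j=\|\bar C\bar A^j\|_F$ and $b_j=\|\bar A^j\bar B\|_F$. By (7), $\|\bar A\|\le1$, both sequences are nonincreasing, and $\sum c_j^2,\sum b_j^2\le n$. Two weights will be constructed, and the better one is used.

First set $h_0=1$ and $h_{2j+1}=h_{2j+2}=\min\{1,c_jb_j\}$. This sequence is nonincreasing and satisfies $\|G_j\|\le h_j$. Its sum $H$ is at most $2n+1$. By Cauchy–Schwarz,

$$
\sum_j h_j|\delta_j|\le H\|\delta\|_{h/H}.
$$

Next let $L<\infty$. Since $\mathcal O$ is an isometry,

$$
\sum_jj\|G_j\|_F^2=\sum_{i,l\ge0}\|\bar C\bar A^i\bar A^l\bar B\|_F^2=\sum_lb_l^2\le n.
$$

For a unit vector $e$, (8) gives $\sum_j|G_je|^2=1$. Therefore $\sum_j(n+1+j)|G_je|^2\le2n+1$. Now take $h_j=1/(n+1+j)$ for $j<L$, and zero afterwards. Its sum $H$ is at most $\ln(1+L/n)$, and

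$$
\Big|\sum_{j<L}e^\top G_j^\top\delta_j\Big|^2\le(2n+1)H\|\delta\|_{h/H}^2.\qquad\square
$$

**Lemma 2 (Propagation).** Let $w\in\mathcal W$.

(i) Every sequence $v$ satisfies $\|Gv\|_w\le\|v\|_w$.

(ii) There is $w'\in\mathcal W$ such that $\|G^*\delta\|_w\le2\beta\|\delta\|_{w'}$ for all $\delta\in\ell^2$ supported in $[0,L)$.

**Proof.** Let $\chi^T$ be the uniform weight on $\{0,\dots,T-1\}$. Then $w$ is the convex combination $\sum_{T\ge1}T(w_{T-1}-w_T)\chi^T$. Claim (i) holds for each $\chi^T$ because $G$ is a causal contraction, so it holds for $w$.

Applying Lemma 1 to each shift of $\delta$ gives

$$
\|G^*\delta\|_w^2\le\beta^2\sum_j(w*w^1)_j|\delta_j|^2.
$$

For $a\le b$, one has $\chi^a*\chi^b\le2\chi^{2b}$ termwise. Taking convex combinations gives $w*w^1\le2w'$ for some $w'\in\mathcal W$. This proves (ii). $\square$

**Lemma 3 (First action).** Let $t=\varepsilon\beta<1/2$ and $\theta=t/(1-2t)$. There is $\bar w\in\mathcal W$, independent of the state and the forecast, such that every minimizer of (4) satisfies

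$$
|v_0|\le\theta\|\mathcal O\xi\|_{\bar w}. \tag{10}
$$

**Proof.** Starting from $w^1$, define $w^{i+1}=(w^i)'$ by Lemma 2. Equation (9) and the two lemmas give

$$
|v_0|\le t\|z\|_{w^1},\qquad \|z\|_{w^i}\le\|\mathcal O\xi\|_{w^i}+2t\|z\|_{w^{i+1}}. \tag{11}
$$

Since $\|z\|_{w^i}\le\|z\|<\infty$, iteration yields

$$
|v_0|\le t\sum_{i\ge1}(2t)^{i-1}\|\mathcal O\xi\|_{w^i}.
$$

Take $\bar w=(1-2t)\sum_{i\ge1}(2t)^{i-1}w^i$ and use concavity of the square root. $\square$

## IV. Theoretical Results

### A. Stability and Safety Guarantees

**Theorem 1 (Plant-independent stability).** Suppose $t=\varepsilon\beta(n,L)<1/4$. There is a matrix $\Pi$, independent of the forecasts, with

$$
P\preceq\Pi\preceq\Big(1+\frac{t^2}{(1-2t)(1-4t)}\Big)P, \tag{12}
$$

such that the closed loop satisfies

$$
|x_{k+1}|_\Pi^2\le|x_k|_\Pi^2-|x_k|_Q^2-|u_k|_R^2 \tag{13}
$$

for all forecasts of strength at most $\varepsilon$. In particular, the origin is globally exponentially stable, and the total quadratic cost is at most $|x_0|_\Pi^2$.

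**Proof.** See Appendix A. $\square$

**Remark 1.** By (13), $|z_k|\le|x_0|_\Pi$ for all $k$. If the true constraints always contain the ball $|z|\le r_0$, they are never violated from $|x_0|_\Pi\le r_0$. With an additive disturbance $d_k$ in (1), the same inequality gives

$$
|x_{k+1}|_\Pi\le\sqrt{1-\lambda_{\min}(\Pi^{-1}Q)}\ |x_k|_\Pi+|d_k|_\Pi.
$$

**Remark 2.** Frozen quadratic terms give a statement about ordinary LQR. Consider all weights between $1-\varepsilon$ and $1+\varepsilon$ times $\operatorname{diag}(Q,R)$, with $\varepsilon<1/(8n+4)$. Their optimal closed loops have a common quadratic Lyapunov function, for every stabilizable plant of order $n$.

### B. Sharpness of the Margin

**Theorem 2 (Sharp order).** There is an absolute constant $c$ such that, for all $n\ge1$ and $1\le L\le\infty$,

$$
\frac1{4\beta(n,L)}\le\varepsilon^*(n,L)\le\frac c{\beta(n,L)}.
$$

For $n\ge3$ and $L\ge2$, the upper bound is attained, up to the constant, by a single-input plant and slab terms that do not depend on $k$. The resulting closed loop has a real eigenvalue greater than one.

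**Proof.** See Appendix C. $\square$

There are therefore three regimes.

| Horizon | Order of $\varepsilon^*(n,L)$ |
|---|---|
| $L\le n$ | $L^{-1/2}$ |
| $n\le L\le e^n$ | $(n\ln(1+L/n))^{-1/2}$ |
| $L\ge e^n$ | $n^{-1}$ |

The slabs in Theorem 2 vary along the horizon. The next result needs only frozen forecasts.

**Theorem 3 (Two alternating constraints).** Let $N\ge2$, $n=2N+1$, and $L=\infty$. Suppose

$$
\varepsilon>\tan^4\Big(\frac\pi4+\frac\pi{4N}\Big)-1=\frac{4\pi+o(1)}n. \tag{14}
$$

For every dwell time $T_d\ge1$, there are a single-input plant of order $n$, weights $Q,R\succ0$, and a slab term $\phi$ of strength at most $\varepsilon$ with the following properties.

(i) The optimal policies for the frozen terms $0$ and $\phi$ are both stabilizing.

(ii) Alternating between them every $T_d$ steps produces an exponentially growing trajectory.

**Proof.** See Appendix D. $\square$

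**Remark 3.** Exact convergence of learning on each segment therefore does not imply closed-loop stability. No fixed ratio of barrier to quadratic cost, even combined with a fixed dwell time, works for plants of all orders. This does not contradict the stability proposition of [1], which concerns a policy optimized for the entire schedule.

### C. Nonlinear Systems and Unrelaxed Barriers

**Proposition 1 (Local versions).**

(i) Replace (1), in both prediction and execution, by $x^+=f(x,u)$. Assume $f$ is continuous, is $C^2$ near the origin, satisfies $f(0,0)=0$, and has a stabilizable linearization. Let the barrier terms be lower semicontinuous, possibly infinite, and at least $-\varepsilon|z|^2$. Suppose they satisfy Definition 1 on a common ball about the origin. If $\varepsilon\beta<1/4$, the origin is locally exponentially stable, uniformly over the forecasts.

(ii) In the counterexamples of Theorems 2 and 3, the origin remains Lyapunov unstable when each slab term is replaced by the logarithmic barrier (3), for any $\mu>0$.

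**Proof.** See Appendix E. $\square$

## V. Examples and Discussions

### A. Lateral Vehicle Control

The lateral error model in [1] has four states. Consider any such model at constant speed, with a stabilizable linearization. Theorem 1 and Proposition 1 allow $\varepsilon<1/36$ for $L=\infty$, and $\varepsilon\le0.074$ for $L=10$. These values do not depend on the vehicle parameters or the sampling interval.

By comparison, the usual switching argument uses each frozen value function as a Lyapunov function. It requires $\varepsilon$ to be of order $\lambda_{\min}(P^{-1}Q)$, which tends to zero with the sampling interval.

### B. A Delay Line

Let $x_k=(u_{k-1},\dots,u_{k-n})$, $Q=I$, $R=1$, and $L=n\ge3$. For $1\le j<n$, use the slab terms

$$
\phi_j=\frac\varepsilon2\Big(x^{(j)}-\frac1{\sqrt{n-j}}\sum_{i>j}x^{(i)}\Big)^2,
$$

each of strength $\varepsilon$, and let $\phi_0=0$. From the all-ones state, the first input minimizes

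$$
(n+1)u^2+\frac\varepsilon2\sum_{i=1}^{n-1}(u-\sqrt i)^2.
$$

It exceeds one when

$$
\varepsilon>\frac{2(n+1)}{\sum_{i=1}^{n-1}(\sqrt i-1)}=\frac{3+o(1)}{\sqrt n}.
$$

The feedback coefficients then sum to more than one, so the closed loop has a real eigenvalue greater than one. Theorem 1 guarantees stability below approximately $0.21/\sqrt n$ for large $n$.

### C. Discussions

The constant $c$ produced by the proof of Theorem 2 is large and has not been optimized. Theorem 3 and the delay line give moderate constants in the two extreme regimes. For finite $L$, sharpness within the smaller class of frozen forecasts is not proved here.

The margin is a worst-case quantity, and a particular plant may tolerate much stronger barriers. The results assume a time-invariant plant and barriers centered at the origin. They do not cover periods in which an obstacle occupies the target.

## VI. Conclusions

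Replanning under changing barriers has a positive stability margin that depends only on the state dimension and the horizon. This paper determined its order in both parameters. For exact relearning over an infinite horizon, the admissible ratio of barrier to quadratic cost is of order $1/n$. The optimal constant and the extension to time-varying plants remain open.

## Appendix

### A. Proof of Theorem 1

Assume $\varepsilon>0$, since otherwise $\Pi=P$ works. Then $0<\theta<1/2$. Set $m(\xi)=\|\mathcal O\xi\|_{\bar w}^2$.

**1) Summing predictions along a trajectory.** Take any trajectory driven by $v\in\ell^2$. Let $z^{(k)}$ and $v^{(k)}$ be its output and input shifted to start at time $k$. Then $\mathcal O\xi_k=z^{(k)}-Gv^{(k)}$. By Lemma 2(i),

$$
\sqrt{m(\xi_k)}\le\|z^{(k)}\|_{\bar w}+\|v^{(k)}\|_{\bar w}.
$$

Since $\bar w$ sums to one, $\sum_k\|y^{(k)}\|_{\bar w}^2\le\|y\|^2$ for any $y\in\ell^2$. Minkowski's inequality gives

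$$
\sum_km(\xi_k)\le(\|z\|+\|v\|)^2\le\frac{\|z\|^2}{1-\theta}+\frac{\|v\|^2}{\theta}. \tag{15}
$$

**2) The storage function.** Put $\nu=(1-\theta)/(1-2\theta)$ and define

$$
\Sigma(\xi_0)=\sup_{v\in\ell^2}\sum_{k\ge0}\big(\nu\theta^2m(\xi_k)-(\nu-1)|v_k|^2\big).
$$

The choice $v=0$ shows that $\Sigma\ge0$. Substitute (15) and $\|z\|^2=|\xi_0|^2+\|v\|^2$. The coefficient of $\|v\|^2$ becomes

$$
\frac{\nu\theta^2}{1-\theta}+\nu\theta-(\nu-1)=0.
$$

Consequently,

$$
0\le\Sigma(\xi)\le\frac{\theta^2}{1-2\theta}|\xi|^2=\frac{t^2}{(1-2t)(1-4t)}|\xi|^2. \tag{16}
$$

The expression being maximized is a quadratic form in $(\xi_0,v)$. The map $(v,v')\mapsto(v+v',v-v')$ is bijective, so $\Sigma$ inherits the parallelogram law. Being locally bounded, $\Sigma$ is a quadratic form.

**3) Decrease.** Fixing the first input in the supremum gives, for every $(\xi,v)$,

$$
\Sigma(\xi)\ge\nu\theta^2m(\xi)-(\nu-1)|v|^2+\Sigma(\xi^+).
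$$

If $v$ satisfies (10), the right side is at least $|v|^2+\Sigma(\xi^+)$. Define $|x|_\Pi^2=|\xi|^2+\Sigma(\xi)$. Then (6) gives (13) for every input satisfying (10), and (16) gives (12). Lemma 3 shows that the replanning policy always uses such an input. $\square$

### B. A Realization Lemma

**Lemma 4.** Let $A_0$ be Schur stable. Suppose the single-input system $x^+=A_0x+bv$ has $\ell^2$ gain less than one from $v$ to $Cx$. Then there is a plant (1) with the same state, $R=1$, and $Q\succ C^\top C$, whose normalized input is $v$. For this plant, $(a^\top Cx)^2$ has strength at most $|a|^2$.

**Proof.** Choose $Q=C^\top C+\epsilon_0I$, with $\epsilon_0>0$ so small that the gain from $v$ to $Q^{1/2}x$ is still below one. Under this condition, the strict bounded real lemma [19] gives $P\succeq0$ and $\rho>0$ with

$$
\rho^2=1-b^\top Pb,\qquad P=A_0^\top PA_0+Q+\rho^{-2}A_0^\top Pbb^\top PA_0.
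$$

Use $u=\rho v-\rho^{-1}b^\top PA_0x$ as the plant input. Expanding gives

$$
|x|_Q^2+u^2+|x^+|_P^2=|x|_P^2+v^2.
$$

Since $v=0$ is stabilizing, it is the LQR feedback, $P$ is the Riccati solution, and $v$ is the normalized input. The strength bound follows from $\|CQ^{-1/2}\|\le1$. $\square$

By (8), minimizing (4) for this plant amounts to minimizing $\|v\|^2+\sum_{j<L}\phi_{j|k}$.

### C. Proof of Theorem 2

The lower bound is Theorem 1. If $n\le2$ or $L=1$, then $\beta\le5$, and the upper bound follows from $\varepsilon^*\le1$. The case $L=\infty$ follows from any finite horizon with $\beta=2n+1$, by setting later terms to zero. Assume therefore that $n\ge3$ and $2\le L<\infty$.

**1) Parameters.** Set

$$
N_0=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac L2\Big\rfloor\Big\},\qquad
S=\min\Big\{N_0,\Big\lfloor\log_2\frac L{N_0}\Big\rfloor\Big\},
$$

and let $M=\lfloor N_0/S\rfloor$ and $N=MS$. Then $S\ge1$, $N\ge N_0/2$, $2N+1\le n$, and $2^SN\le L$.

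If $L\ge n$, then $N\ge n/8$ and $S\ge\frac14\min\{n,\ln(1+L/n)\}$. If $L<n$, then $N\ge L/6\ge\frac n6\ln(1+L/n)$. In both cases,

$$
SN\ge\frac n{32}\min\{n,\ln(1+L/n)\}\ge\frac{\beta^2}{288}. \tag{17}
$$

**2) The plant.** Put $T_s=2^sN$ for $1\le s\le S$. Choose numbers $d_0,\dots,d_{N-1}$ so that each value $1/T_s$ occurs $M$ times. For $0<\eta<1$, consider $N$ complex resonators and one slow real state:

$$
\zeta^{(l)+}=(1-d_l)e^{2\pi\mathrm il/N}\zeta^{(l)}+\frac{d_l}2v,\qquad
\sigma^+=(1-\eta)\sigma+\frac\eta2v.
$$

Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Add decoupled states with zero dynamics to reach order $n$, and write the system as $x^+=A_0x+bv$.

Fix a frequency $\omega$, and number the resonators $i=0,1,\dots$ by increasing circular distance from $\omega$. The $i$th is at distance at least $i\pi/N$. Since $d_l\le1/(2N)\le1/2$, it satisfies

$$
\big|e^{\mathrm i\omega}-(1-d_l)e^{2\pi\mathrm il/N}\big|^2\ge d_l^2+2i^2/N^2.
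$$

The squared gain from $v$ to $x$ is therefore at most

$$
\frac14\Big(1+\sum_{i\ge1}\frac1{8i^2}\Big)+\frac14<1.
$$

Lemma 4 applies with $C=I$.

Let $\mathcal G$ be the zero-state map from $v$ to $\zeta$, with impulse response $g_j$. It does not depend on $\eta$. Since $Q\succ I$, one has $g_j=EG_j$ for a matrix with $\|E\|\le1$. For $\delta$ supported in $[0,L)$, Lemmas 1 and 2 give

$$
[\mathcal Gv]\le[v],\qquad |(\mathcal G^*\delta)_0|\le\beta[\delta],\qquad[\mathcal G^*\delta]\le2\beta[\delta]. \tag{18}
$$

For $T_s/4<j\le T_s/2$, Bernoulli's inequality gives $|g_j|\ge\sqrt M/(4T_s)$. These windows are disjoint and lie below $L$, and the $s$th contains at least $T_s/4$ integers. With (17),

$$
\ell:=\sum_{j=1}^{L-1}|g_j|\ge\frac{S\sqrt M}{16}=\frac{\sqrt{SN}}{16}\ge\frac\beta{272}.
$$

Let $e_j=g_j/|g_j|$ for $1\le j<L$, and $e_j=0$ otherwise. Taking $\delta=e$ in (18) gives $\ell\le\beta$. Hence $\kappa:=\beta/\ell$ lies in $[1,272]$.

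**3) The slabs.** Choose $p,q>0$ by $q^2=1/(16\kappa\beta)$ and $pq=2/\ell$. Set $\phi_0=0$ and

$$
\phi_j=(2p\sigma-qe_j^\top\zeta)^2,\qquad1\le j<L.
$$

Their strength is at most $4p^2+q^2\le(256\kappa^3+1)/\beta$.

**4) Instability.** Start the optimization from $\bar x=(I-A_0)^{-1}b$, the equilibrium for $v\equiv1$. There $\bar\sigma=1/2$ and $|\bar\zeta|\le1$.

Only finitely many inputs affect the slab terms. As $\eta\to0$, the coefficients of this strictly convex quadratic problem converge to those of

$$
\min_v\ \|v\|^2+\sum_{j=1}^{L-1}(p-qe_j^\top\zeta_j)^2,\qquad\zeta=\bar\zeta+\mathcal G(v-\mathbf 1).
$$

Its minimizer therefore converges as well. The limiting minimizer satisfies

$$
v=q\mathcal G^*\delta,\qquad\delta_j=(p-qe_j^\top\zeta_j)e_j.
$$

By (18),

$$
[\zeta]\le2+[v]\le2+2\beta q(p+q[\zeta])\le2+4\kappa+\tfrac18[\zeta].
$$

Since $[\zeta]$ is finite, $[\zeta]\le8\kappa$. Using (18) once more,

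$$
v_0\ge pq\ell-q^2\beta[\zeta]\ge2-\tfrac12>1.
$$

For small $\eta$, the replanning policy is thus a linear feedback $v=Kx$ with $K\bar x>1$. The function $1-K(\lambda I-A_0)^{-1}b$ is continuous on $[1,\infty)$, negative at $1$, and tends to $1$ at infinity. It vanishes at some $\lambda>1$, which is an eigenvalue of $A_0+bK$. $\square$

### D. Proof of Theorem 3

**1) A function with nearly constant modulus and large phase.** By (14), one can choose $\alpha\in(\pi/(2N),\pi/2)$ and $\tau$ such that

$$
\frac{1+\sin\alpha}{1-\sin\alpha}<\tau<\sqrt{1+\varepsilon}.
$$

For $a>1$, define

$$
W_0(s)=\prod_{l=1}^N\frac{s+a^le^{\mathrm i\alpha}}{s+a^le^{-\mathrm i\alpha}}.
$$

Its poles and zeros lie in the open left half-plane. At $s=\mathrm i\omega$, the $l$th factor has squared modulus

$$
\frac{1+\vartheta_l\sin\alpha}{1-\vartheta_l\sin\alpha},\qquad\vartheta_l=\frac{2a^l\omega}{a^{2l}+\omega^2}\in[-1,1].
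$$

For each $\omega$, all but at most one of the $\vartheta_l$ have modulus at most $2a^{-1/2}$. Fix $a$ so large that $\tau^{-1}\le|W_0|^2\le\tau$ on the imaginary axis.

On the positive real axis, $|W_0|=1$, and the phase moves continuously from $2N\alpha>\pi$ to $0$. Hence $W_0(s_0)=-1$ for some $s_0>0$.

**2) Real coefficients.** For $\Omega>0$, set

$$
W(s)=\frac{W_0(s-\mathrm i\Omega)}{W_0(s+\mathrm i\Omega)}.
$$

This is a quotient of real monic Hurwitz polynomials of degree $2N$. At every point of the imaginary axis, one of $s\pm\mathrm i\Omega$ has modulus at least $\Omega$. Since $W_0(\infty)=1$, for large $\Omega$,

$$
\frac{\sup_\omega|W(\mathrm i\omega)|^2}{\inf_\omega|W(\mathrm i\omega)|^2}<1+\varepsilon. \tag{19}
$$

Also, $W(s+\mathrm i\Omega)\to W_0(s)$ uniformly near $s_0$. By Hurwitz's theorem, $1+W$ has a zero $s_*$ with $\operatorname{Re}s_*>0$ when $\Omega$ is large. Fix such an $\Omega$.

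Take the controllable companion realization

$$
W(s)=1-K(sI-\hat A)^{-1}\hat b.
$$

Both $\hat A$ and $\hat A+\hat bK$ are Hurwitz, whereas $\hat A+\frac12\hat bK$ has the eigenvalue $s_*$.

**3) Discretization and switching.** For $h>0$, put $A_0=I+h\hat A$ and $b=h\hat b$. For small $h$, both $A_0$ and $A_0+bK$ are Schur stable. Moreover,

$$
(A_0+bK)^{T_d}A_0^{T_d}=I+2T_dh\big(\hat A+\tfrac12\hat bK\big)+O(h^2). \tag{20}
$$

This matrix has an eigenvalue $1+2T_dh(s_*+o(1))$, whose modulus exceeds one for small $h$.

Let $W_h(\lambda)=W((\lambda-1)/h)=1-K(\lambda I-A_0)^{-1}b$. The unit circle corresponds to the curve $\operatorname{Re}s=-h|s|^2/2$. As $h\to0$, this curve converges to the imaginary axis on the Riemann sphere. Thus (19) also holds for $W_h$ on the unit circle when $h$ is small. Fix $h$ with all these properties.

**4) Optimality of the two feedbacks.** Let $\gamma=1/\min_{|\lambda|=1}|W_h(\lambda)|^2$. The Fejér–Riesz theorem gives a real proper function $Y$, with the same denominator as $W_h$, such that

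$$
1+|Y|^2=\gamma|W_h|^2\quad\text{on the unit circle.} \tag{21}
$$

In particular, $\max|Y|^2<\varepsilon$ there. By controllability, $Y$ is the transfer function from $v$ to some output $c_0^\top x+d_0v$.

Append the state $y^+=c_0^\top x+d_0v$, and apply Lemma 4 to the output $y/\sqrt\varepsilon$. This gives a plant of order $2N+1$ for which $\phi=y^2$ has strength at most $\varepsilon$. Without the barrier, the optimal policy is $v=0$.

With the frozen term $\phi$, the objective is, up to a constant,

$$
\sum_{j\ge0}\big(v_j^2+(c_0^\top x_j+d_0v_j)^2\big). \tag{22}
$$

Fix a finite past input that steers $x$ from zero to $x_0$. Apply Parseval's identity and (21) to the concatenated input. The past terms are fixed, so (22) equals

$$
\gamma\sum_{j\ge0}(v_j-Kx_j)^2
$$

plus a constant independent of the future input. The stabilizing feedback $v=Kx$ is therefore the unique optimal policy.

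The appended state does not feed back into $x$. Hence both policies stabilize the full plant, and (20) proves that their alternation is unstable. $\square$

### E. Proof of Proposition 1

(i) Define $\xi$, $v$, $G$, and $\Pi$ from the linearization. All constants below are uniform over the forecasts.

For small $x$, the feedback $u=Fx$ has cost $O(|x|^2)$. A minimizer exists by the argument of Section II-C, and it satisfies $\|z\|+\|v\|=O(|x|)$. It therefore stays inside the ball on which (2) holds.

Since $\bar A$ is Schur stable, the implicit function theorem in $\ell^2$ parametrizes all small trajectories by a $C^1$ map $z=\Psi(\xi,v)$. As $f$ is $C^2$,

$$
D\Psi=(\mathcal O\ \ G)+O(|\xi|+\|v\|).
$$

Stationarity reads $(D_v\Psi)^*(z+\delta)=0$. Together with (8), this gives

$$
z=\mathcal O\xi+Gv+O(|x|^2),\qquad v=-G^*\delta+O(|x|^2),
$$

with errors measured in $\ell^2$. Each inequality in (11) thus acquires an error $O(|x|^2)$. These errors sum geometrically, so

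$$
|v_0|\le\theta\|\mathcal O\xi\|_{\bar w}+O(|x|^2).
$$

The true successor is consequently within $O(|x|^2)$ of a successor of the linear plant under an input satisfying (10). By Appendix A,

$$
|x^+|_\Pi\le\sqrt{1-\lambda_{\min}(\Pi^{-1}Q)}\ |x|_\Pi+O(|x|^2).
$$

This proves local exponential stability.

(ii) Write the slab terms as $z^\top\Delta_jz$, with $\Delta_j\succeq0$ and $\Delta_j=0$ for $j\ge L$. Let $\Delta=\operatorname{diag}(\Delta_j)$. For the barriers (3), a minimizer again has $\|z\|=O(|x|)$, and $\delta=\Delta z+O(|x|^3)$ in $\ell^2$. Stationarity gives

$$
(I+G^*\Delta G)v=-G^*\Delta\mathcal O\xi+O(|x|^3).
$$

The operator on the left has an inverse of norm at most one. Each policy therefore differs from its quadratic counterpart by $O(|x|^3)$. The closed-loop map over one period has a linearization with spectral radius greater than one, so the origin is unstable by Lyapunov's first method. $\square$
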